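# How Early Can a Winning Ticket Be Found? Tight Gradient Complexity for Strongly Convex Losses with Sparse Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward selection methods such as DessiLBI aim to find a sparse trainable model, a "winning ticket", before the dense model has been trained. This paper determines how early that is possible for smooth strongly convex losses with condition number $Q$, minimum value zero and an $s$-sparse minimizer. An $\varepsilon$-ticket is a mask on which the loss can be reduced to $\varepsilon$ times its value at the origin. Let $\ell=\log_2(1/\varepsilon)$. For $s\ge2$, sufficiently large $Q$, $16^{-s}\le\varepsilon\le1/16$ and high dimension, finding an $\varepsilon$-ticket that keeps at most half of the weights takes

$$\Theta\Big(\min\big\{\ell\sqrt Q,\;\; s\ell+(sQ\ell^2)^{1/3}\big\}\Big)$$

evaluations of the loss and its gradient. No logarithmic factors are hidden, and the same formula gives the complexity of minimizing the loss. The lower bound holds for all randomized methods. The upper bound is attained by a deterministic forward selection method, whose arithmetic cost is not counted. By comparison, DessiLBI started at zero with a standard small step size can need $\Omega(Q)$ iterations for $s=2$ and fixed accuracy, where the optimum is $\Theta(Q^{1/3})$.

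## 1 Introduction

Over-parameterized models often contain small submodels that can be trained equally well [2]. The usual way to find one is to train the dense model and then prune it. Fu et al. [1] proposed a forward selection alternative, DessiLBI, which couples the weights to a sparse variable evolving in an inverse scale space. They give a convergence analysis, and their experiments find winning tickets after a few epochs. The analysis does not bound the time at which a ticket appears.

How far can this time be reduced? We study the question for smooth strongly convex losses, where the cost of dense training is known. Without a sparsity assumption, order $\sqrt Q\log(1/\varepsilon)$ gradient evaluations are necessary and sufficient [11], [12]. A sparse minimizer does not help a rotation-invariant method, because any minimizer can be rotated onto a coordinate axis. A method that selects coordinates might do better. It might also save work by returning only a generous mask and leaving the weights untrained.

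Throughout, the loss has minimum value zero and an $s$-sparse minimizer. The tight statements assume $s\ge2$, large $Q$, $16^{-s}\le\varepsilon\le1/16$ and dimension at least $13s^2Q^2$.

**Contributions.**

1. We prove the lower bound in the abstract for all randomized methods, even those that only have to prune half of the weights. Already for $s=2$, the cost is polynomial in the condition number.
2. We attain this bound with a forward selection method. Tickets can therefore be found asymptotically faster than worst-case dense training exactly when $s=o(\sqrt Q)$. When the cube-root term dominates, the optimal dependence on accuracy is $\log^{2/3}(1/\varepsilon)$.
3. We deduce that, in the worst case, finding a mask of half the weights costs as much as minimizing the loss, up to a constant.
4. We give a loss with a 2-sparse minimizer on which DessiLBI, started at zero with a standard small step size, needs $\Omega(Q)$ iterations. For such losses the exponent of $Q$ can be lowered to $1/3$, and no further.

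## 2 Related Works

### 2.1 Inverse Scale Spaces and Early Tickets

DessiLBI builds on sparse recovery by differential inclusions [3] and on Split LBI [4]. Early tickets were also observed in [5]. Wolfe et al. [6] bound the pre-training that suffices for a particular pruning method. Kumar, Luo and Sellke [7] give information-theoretic barriers to pruning at initialization. Neither work bounds the number of gradient evaluations needed by an arbitrary method.

### 2.2 Sparse Convex Optimization

Forward greedy selection finds a mask of size $O(sQ\ell)$ [8]. Iterative hard thresholding finds one of size $O(sQ^2)$ in $O(Q\ell)$ iterations [9]. These results need only restricted condition numbers, so their assumptions are weaker than ours. Barriers for polynomial-time algorithms in that setting are studied in [10]. Our lower bound concerns information and allows unlimited computation.

### 2.3 Oracle Complexity

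The closest work concerns losses that are smooth in the Euclidean norm and are minimized over an $\ell_1$ ball. Martínez-Rubio, Bullins, Guzmán and Molina [13] obtain the rate $T^{-3}$ up to logarithms. See also Loginov et al. [14], and Ouyang [15] for quadratics. Restarting the method of [13] around a thresholded iterate solves our problem with $(sQ)^{1/3}\ell$ queries, times logarithmic factors that involve the dimension. For $s\ll\sqrt Q$, this is the best upper bound we can derive from earlier work. We remove the logarithmic factors and replace $(sQ)^{1/3}\ell$ by $s\ell+(sQ)^{1/3}\ell^{2/3}$.

The lower bounds for $\ell_1$ balls [16], [17] use solutions with about as many nonzero entries as there are queries. They do not apply once the number of queries is much larger than $s$. A lower bound obtained by fixing a known support cannot exceed $O(s\log(Q/\varepsilon))$, the cost of the center-of-gravity method. To our knowledge, no earlier lower bound for our class grows polynomially in $Q$ at fixed $s$.

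Several of our tools are borrowed. Nested rescaled instances and the center-of-gravity method are classical [11]. We smooth a maximum by infimal convolution as in [16], and use randomization and a norm term to conceal parts of a function as in [17]. The alternative between a descent step and a deep cut (Lemma 4) is a masked version of the one in [13]. Comparison with a shifted sparsity prior comes from the analysis of exponential weights [18]. The new ingredients are the hard instance with an exactly sparse minimizer, its simulation by a few random probes, and the accounting that shares the sparsity budget among all accuracy levels.

## 3 Winning Tickets and DessiLBI

### 3.1 The Query Model

We write $\|\cdot\|$ for the Euclidean norm and $W_A$ for the restriction of $W$ to the coordinates in $A$, padded with zeros when needed.

**Assumption 1.** The loss $f:\mathbb R^d\to\mathbb R$ satisfies:

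- (a) $f$ is 1-strongly convex and $\nabla f$ is $Q$-Lipschitz;
- (b) $\min f=0$;
- (c) the minimizer $W^*$ has at most $s$ nonzero entries.

Denote this class by $\mathcal F_d(s,Q)$. A *method* knows $d,s,Q,\varepsilon$. It adaptively queries arbitrary points $x\in\mathbb R^d$ and receives $f(x)$ and $\nabla f(x)$. A mask $M\subseteq\{1,\dots,d\}$ is an *$\varepsilon$-ticket* if

$$\min\{f(W):\operatorname{supp}W\subseteq M\}\le\varepsilon f(0).$$

**Remark 1.** Retraining on the mask is free in this definition, which makes the lower bound stronger. The model includes full-gradient DessiLBI with any initialization, momentum, weight decay or magnitude scaling. It also includes iterative magnitude pruning with full gradients.

### 3.2 The Cost of DessiLBI

Let $\bar f(W,\Gamma)=f(W)+\frac1{2\nu}\|W-\Gamma\|^2$. For weight sparsity, the iteration of [1] is

$$\begin{aligned}
W_{k+1}&=W_k-\kappa\alpha\nabla_W\bar f(W_k,\Gamma_k),\\
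V_{k+1}&=V_k-\alpha\nabla_\Gamma\bar f(W_k,\Gamma_k),\\
\Gamma_{k+1}&=\kappa\operatorname{Prox}_{\lambda\|\cdot\|_1}(V_{k+1}).
\end{aligned}$$

Its mask is $\operatorname{supp}\Gamma_k$. The gradient of $\bar f$ is $(Q+2/\nu)$-Lipschitz, which gives the standard step-size condition used below. This condition is somewhat stricter than the one in [1].

**Proposition 1.** For $Q\ge11$ and $d\ge2$ there is $f\in\mathcal F_d(2,Q)$ with the following property. Start DessiLBI at $W_0=V_0=\Gamma_0=0$, with any positive parameters satisfying $\kappa\alpha(Q+2/\nu)\le1$. Then $\operatorname{supp}\Gamma_k$ is not a $\frac15$-ticket for any $k\le Q/100$.

## 4 Tight Complexity of Finding a Ticket

With $\ell=\log_2(1/\varepsilon)$, define

$$T_*=\min\big\{\ell\sqrt Q,\;\; s\ell+(sQ\ell^2)^{1/3}\big\}.$$

**Theorem 1 (Lower bound).** There are absolute constants $c_0,Q_0>0$ such that the following holds. Let

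$$s\ge2,\qquad Q\ge Q_0,\qquad 16^{-s}\le\varepsilon\le\tfrac1{16},\qquad d\ge13s^2Q^2 .$$

For every randomized method making at most $c_0T_*$ queries, there is $f\in\mathcal F_d(s,Q)$ on which it returns an $\varepsilon$-ticket of size at most $d/2$ with probability less than $2/3$. The same holds for the task of returning a vector $W$, dense or sparse, with $f(W)\le\varepsilon f(0)$.

**Theorem 2 (Upper bound).** For all $d,s,Q\ge1$ and $0<\varepsilon\le1/2$, there is a deterministic method with the following guarantee on $\mathcal F_d(s,Q)$. It makes $O(T_*)$ queries and returns $W$ with $f(W)\le\varepsilon f(0)$ and $|\operatorname{supp}W|=O(sQ\ell)$. The implied constants are absolute.

**Corollary 1.** Under the hypotheses of Theorem 1, each of the following tasks has deterministic and randomized query complexity $\Theta(T_*)$:

- (a) finding $W$ with $f(W)\le\varepsilon f(0)$;
- (b) finding an $\varepsilon$-ticket of size at most $d/2$;
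- (c) if also $\varepsilon\le1/Q$, finding an $\varepsilon$-ticket of size at most $s$.

The next two sections describe the hard losses and the method. The proofs are in the appendices.

## 5 Construction of the Hard Losses

The loss has $n$ levels of decreasing scale. Each level hides about $r$ nonzero weights among $m$ candidates, and a query resolves only $O(1)$ candidates on average. A condition number of order $m^3/r$ is enough to arrange this. The levels must be solved in order, and one last essential weight stays invisible until all are solved. Taking $n\asymp\ell$ and $r\asymp s/n$ gives $nm\asymp(sQ\ell^2)^{1/3}$ queries.

### 5.1 Smoothing by Variable Splitting

For a finite 1-strongly convex function $F$ and $\delta>0$, put

$$\mathcal S_\delta F(x)=(1+\delta)\min_W\Big\{F(W)+\frac{\|W-x\|^2}{2\delta}\Big\}.\tag{1}$$

This is a rescaled Moreau envelope. The conjugate of the unscaled envelope is $F^*+\frac\delta2\|\cdot\|^2$. Hence $\mathcal S_\delta F$ is 1-strongly convex with a $(1+1/\delta)$-Lipschitz gradient. It has the same minimizer as $F$, and minimum zero if $F$ does. Its gradient is $(1+\delta)(x-p)/\delta$, where the *proximal point* $p$ attains the minimum in (1).

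### 5.2 One Level

Fix integers $n\ge1$, $m\ge2$ and $1\le r\le m$. Set

$$\tau=\frac1{300},\quad \Lambda=300m,\quad \eta=\frac r{2m^2},\quad \delta=\frac{\eta}{4\Lambda}=\frac r{2400m^3},\quad \rho=\frac{r}{4m(1-1/m)^m}\le\frac rm .$$

Draw $b\in[0,1]^m$ as follows. Each entry is the final height of an independent walk started at 0. At each of the heights $0,\eta,\dots,(m-1)\eta$, the walk stops with probability $1/m$ and otherwise climbs by $\eta$. At height $m\eta\le1/2$, it jumps to 1 with probability $\rho$ and otherwise stays. In either case it then stops.

Let $a\in\{0,1\}^m$ indicate the entries equal to 1. Call $b$ *good* if $r/8\le\|a\|_1\le r$. The variable $S=\|a\|_1$ is binomial with mean $r/4$. Moreover,

$$\mathbb E[S;\,S<r/8]\le r/8,\qquad \mathbb E[S;\,S>r]\le\mathbb E[S(S-1)]/r\le r/16 .$$

Thus $r\,\mathbb P(\text{good})\ge\mathbb E[S;\text{good}]\ge r/16$, so

$$\mathbb P(b\text{ is good})\ge1/16.\tag{2}$$

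For $v\in\mathbb R^m$, let $\bar v$ be the mean of its entries, and define

$$\phi_b(v)=\max_j(v_j-b_j)-\bar v .$$

For every $b\ge0$ we have $-\bar b\le\phi_b\le\phi_0$. The function $\phi_0$ is positively homogeneous.

### 5.3 Nesting the Levels

Draw $b^0,\dots,b^{n-1}$ independently, each conditioned to be good. Level $i$ uses a block $I_i$ of $m$ coordinates, in one of two layouts.

- **Shared layout.** Here $r=m$, and all $I_i$ equal one fixed block.
- **Fresh layout.** There are $n$ disjoint pools, each consisting of $D=80\Lambda^2nm$ disjoint blocks. The block $I_i$ is uniform in pool $i$.

Coordinates outside the fixed block, or outside all pools, are called *spare*. We require at least $0.9d$ spare coordinates and draw one of them, $J$, uniformly. All these choices are independent.

Place the indicator $a^i$ of $b^i$ on the block $I_i$, and set

$$z_0=0,\qquad z_{i+1}=z_i+\tau^ia^i,\qquad W^*=z_n+\tau^{n-1}\sqrt r\,e_J .$$

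For $0\le i<n$, define

$$G_i(u)=\tfrac12\|u\|^2+4\sqrt r\,\|u\|+7r+\Lambda\phi_{b^i}(u_{I_i}),\qquad F_i(W)=\tau^{2i}G_i\big(\tau^{-i}(W-z_i)\big).$$

Finally, let

$$F_n(W)=\tfrac12\|W-W^*\|^2,\qquad F=\max_{0\le i\le n}F_i,\qquad f=\mathcal S_\delta F .$$

Every $F_i$ is 1-strongly convex. For $i<n$, the function $F_{\le i}=\max_{k\le i}F_k$ depends only on $(I_k,b^k)_{k\le i}$.

## 6 An Optimal Forward Selection Method

### 6.1 Descent Steps and Cuts

Query the origin, and return it if $f(0)=0$. Otherwise put $n=\lceil\ell\rceil$. For an integer $N\ge1$ chosen below, set

$$\Delta_i=2^{-i}f(0),\qquad R_i=\sqrt{2\Delta_i},\qquad \gamma_i=\frac{R_i}4\sqrt{N/Q},\qquad K=\lceil16sQ/N\rceil .$$

The method keeps a growing mask $M$, weights $W$ and a guide point $U$. Both $W$ and $U$ are supported in $M$. Initially $M=\emptyset$ and $W=0$. In phase $i=0,\dots,n-1$, repeat the following step while $f(W)>\Delta_i/2$.

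1. Query $x=(1-1/N)W+U/N$.
2. Add to $M$ the $K$ coordinates of $\nabla f(x)$ that are largest in absolute value, or all coordinates if $K\ge d$. Put $g=\nabla f(x)_M$.
3. If $f(x)-\|g\|^2/(2Q)\le f(W)-\Delta_i/(4N)$, replace $W$ by $x-g/Q$ and query it. This is a *descent step*. Otherwise the step is a *cut*, and $U$ is updated by one of the rules below.

Return $W$ after the last phase.

### 6.2 Two Rules for the Guide Point

**Perceptron rule.** Take $N=\lceil\sqrt Q\rceil$. Set $U=W$ at the start of each phase. After a cut, subtract $\gamma_ig/\|g\|$ from $U$.

**Laplace rule.** Take $N=\lceil s+(sQ/n)^{1/3}\rceil$. Let $A_{-1}=\emptyset$. At the start of phase $i$, set

$$A_i=A_{i-1}\cup\{j:|W_j|>\theta_i\},\qquad \theta_i=R_i\sqrt{n/s}.$$

The centered Laplace law of scale $\sigma$ has density $e^{-|t|/\sigma}/(2\sigma)$ and variance $2\sigma^2$. On the space of $\omega=(X,Y^0,\dots,Y^{n-1})\in(\mathbb R^d)^{n+1}$, let $\pi$ be the product of centered Laplace laws. The entries of $X$ have scale $\sigma=R_0/\sqrt s$, and those of $Y^i$ have scale $\gamma_i/4$. Define

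$$\Pi_i\omega=X_{A_i}+Y^i_{A_i^c}.$$

Maintain a convex penalty $\Psi(\omega)$, initially zero and never reset. During phase $i$, let $U$ be the mean of $\Pi_i\omega$ under the probability measure proportional to $e^{-\Psi}\pi$. After a cut with vector $g$ at the guide point $U$, add to $\Psi$ the function

$$\psi(\omega)=\Big(1+\frac{2\langle g,\Pi_i\omega-U\rangle}{\gamma_i\|g\|}\Big)_+ .\tag{3}$$

The penalty involves only coordinates indexed by $M$. The other coordinates keep mean zero, so $U$ is supported in $M$.

The variable $X$ carries information about the large weights from one phase to the next. The variable $Y^i$ searches for the remaining weights at the current scale.

## 7 Conclusion

Under the hypotheses of Theorem 1, the earliest time at which a gradient method can guarantee a winning ticket is $\Theta(T_*)$. This supports the premise of [1] that forward selection can finish before ordinary dense training, provided $s\ll\sqrt Q$. It also gives the largest possible worst-case saving.

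The lower bound applies to any class of losses containing ours, including smooth nonconvex losses. It says nothing about a particular architecture or about typical data. The upper bound uses strong convexity and the known minimum value, and it does not count the work of computing means of log-concave measures. We have not determined the complexity when $\ell$ is much larger than $s$.

## Appendix A: Proof of Theorem 1

We use the notation of Section 5. Since $\|a^i\|\le\sqrt r$ and $J$ is spare, for $i<k\le n$ we have

$$\tau^{-i}\|z_k-z_i\|\le2\sqrt r,\qquad \tau^{-i}\|W^*-z_i\|\le\sqrt{r/(1-\tau)^2+r}\le2\sqrt r.\tag{4}$$

### A.1 Each Level Conceals the Later Ones

**Lemma 1.** Let $i<n$, $W\in\mathbb R^d$ and $u=\tau^{-i}(W-z_i)$. Suppose that

$$\Lambda\phi_{b^i}(u_{I_i})\ge-r.\tag{5}$$

In the fresh layout, suppose also that

$$2\Lambda\|u_{I_k}\|_\infty\le\sqrt r\,\|u\|\qquad\text{for all }i<k<n.\tag{6}$$

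Then $F_k(W)\le F_i(W)$ for all $k>i$.

*Proof.* Let $\Phi$ be the left side of (5). By (4) and (5),

$$\tau^{-2i}F_n(W)\le\tfrac12\|u\|^2+2\sqrt r\|u\|+2r\le G_i(u).$$

For $i<k<n$, put $t=\tau^{k-i}\le\tau$ and $v=\tau^{-i}(z_k-z_i)$. Using only $\phi_{b^k}\le\phi_0$, homogeneity and (4),

$$\begin{aligned}
\tau^{-2i}F_k(W)&\le\tfrac12\|u-v\|^2+4t\sqrt r\|u-v\|+7t^2r+t\Lambda\phi_0\big((u-v)_{I_k}\big)\\
&\le\tfrac12\|u\|^2+3\sqrt r\|u\|+3r+t\Lambda\phi_0\big((u-v)_{I_k}\big).
\end{aligned}\tag{7}$$

It suffices to bound the last term by $\Phi+\sqrt r\|u\|+4r$.

In the fresh layout, $v_{I_k}=0$. By (6), the term is at most $2\Lambda\|u_{I_k}\|_\infty\le\sqrt r\|u\|$, and $\Phi+4r\ge0$.

In the shared layout, the entries of $v$ lie in $[0,2]$ and those of $b^i$ lie in $[0,1]$. Hence $\phi_0((u-v)_{I_k})\le\phi_{b^i}(u_{I_i})+3$. Since $t\Lambda\le m=r$ and $\Phi\ge-r$, the term is at most $t\Phi+3r\le\Phi+4r$. ∎

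### A.2 The Minimizer and the Essential Weight

**Lemma 2.** The loss $f$ has minimum zero at $W^*$. This vector has at most $m+1$ nonzero entries in the shared layout, and at most $nr+1$ in the fresh layout. If $\varepsilon\le\tau^{2(n-1)}/16$ and $f(W)\le\varepsilon f(0)$, then $W_J>0$, and at most eight other spare coordinates satisfy $W_j\ge W_J$.

*Proof.* Fix $i<n$ and let $u=\tau^{-i}(W^*-z_i)$. In the fresh layout $u_{I_i}=a^i$. In the shared layout $a^i\le u_{I_i}\le a^i+2\tau$ entrywise, and $r=m$. Since $a^i\le b^i$ and $\|a^i\|_1\ge r/8$, both cases give $\phi_{b^i}(u_{I_i})\le-r/(16m)$. By (4),

$$G_i(u)\le2r+8r+7r-300r/16<0 .$$

Thus $F(W^*)=0$, while $F\ge F_n\ge0$. The sparsity bounds follow from the definition of $W^*$.

Next, $F_0(0)\le7r$ and $F_n(0)\le2r$. For $0<k<n$, apply (7) with $i=0$ and $u=0$. Its last term is zero in the fresh layout and at most $2r$ in the shared layout, so $F_k(0)\le5r$. Therefore $f(0)\le7(1+\delta)r\le7.1r$.

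Put $h=W_J^*=\tau^{n-1}\sqrt r$. If $f(W)\le\varepsilon f(0)$, strong convexity gives

$$\|W-W^*\|^2\le2\varepsilon f(0)<0.9h^2 .$$

In particular $W_J>0$. If nine other spare coordinates were at least $W_J$, the left side would be at least $(h-W_J)^2+9W_J^2\ge0.9h^2$, a contradiction. ∎

### A.3 One Level Needs Many Queries

For $i<n$, let $p_i(x)$ be the proximal point in (1) for the function $F_{\le i}$. Say that $x$ *opens level $i$* if (5) fails at $W=p_i(x)$.

**Lemma 3.** Fix $(I_k,b^k)_{k<i}$ and $I_i$. Suppose a deterministic procedure adaptively makes $T$ value-and-gradient queries to $\mathcal S_\delta F_{\le i}$. Over the choice of $b^i$, the probability that one of its queries opens level $i$ is at most $14400\,T/m$.

*Proof.* By (2), it suffices to prove the bound $900T/m$ when $b=b^i$ is not conditioned to be good. Identify $I_i$ with $\{1,\dots,m\}$, and write $\phi_b(u)$ for $\phi_b(u_{I_i})$.

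We reveal the walks gradually. Let $c\le b$ be the vector of heights revealed so far, initially zero. A coordinate is *settled* once its walk has been seen to stop. A *probe* of an unsettled coordinate reveals the next move of its walk.

Consider a query $x$. Write the objective that defines $p_i(x)$ in the variable $u=\tau^{-i}(W-z_i)$, and divide it by $\tau^{2i}$. Call the result $H^b(u)$. Let $H^c$ be the same function with $c$ in place of $b$ in $G_i$. Both functions are $1/\delta$-strongly convex, and $H^c$ is known. Process the query in two stages.

1. Compute the minimizer $q$ of $H^c$ and the first index $j$ that maximizes $q_j-c_j$. If $j$ is unsettled, probe it and repeat this stage.
2. Probe every unsettled coordinate once.

*The probes determine the answer.* Let $c,q,j$ be as at the end of stage 1. Since $c_j=b_j$ and $c\le b$, we have $\phi_c(q)=\phi_b(q)$. The maxima in $\phi_c$ and $\phi_b$ are 1-Lipschitz, so

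$$0\le H^c(u)-H^b(u)\le2\Lambda\|u-q\|\qquad\text{for all }u .$$

Let $p$ minimize $H^b$. Adding the two strong convexity inequalities gives

$$\|p-q\|^2/\delta\le[H^c(p)-H^c(q)]+[H^b(q)-H^b(p)]\le2\Lambda\|p-q\| .$$

Hence $\|p-q\|\le2\Lambda\delta=\eta/2$.

Let $c'$ be the heights after stage 2. A coordinate $k$ that is still unsettled has $c_k'=c_k+\eta$. For $\|u-q\|\le\eta/2$, it follows that

$$u_k-b_k\le u_k-c_k'\le q_k-c_k-\eta/2\le q_j-c_j-\eta/2\le u_j-b_j .$$

On this ball, the maxima in $\phi_b$ and $\phi_{c'}$ are therefore attained at settled coordinates, and $\phi_b=\phi_{c'}$. So $p$ and $H^b(p)$ are found by minimizing the known function $H^{c'}$ over the ball. They determine the answer to the query. Consequently, all unrevealed moves keep their original law.

Moreover, $\phi_b(p)=\phi_{c'}(p)\ge-\overline{c'}$. The query can thus open the level only if

$$\sum_kc_k'>r/300.\tag{8}$$

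*Few probes are made.* Call a probe *low* if it is made at a height below $m\eta$. Given the past, a low probe stops the walk with probability $1/m$. Such an outcome leaves $c$ unchanged, so it ends stage 1. Stage 1 therefore makes at most $m$ low probes in expectation. Stage 2 makes at most $m$.

Over $T$ queries, the expected number of low probes is at most $2mT$. Each probe at height $m\eta$ follows $m$ low probes of the same coordinate. So there are at most $2T$ such probes in expectation, and each causes a jump with probability $\rho$. The expected sum of the revealed heights after $T$ queries is at most

$$2mT\eta+2T\rho\le3Tr/m .$$

This sum never decreases. By Markov's inequality, (8) occurs with probability at most $900T/m$. ∎

### A.4 Combining the Levels

Assume

$$m\ge10^6,\qquad \varepsilon\le\tau^{2(n-1)}/16,\qquad T\le nm/(4\cdot10^6).\tag{9}$$

We show that a method making $T$ queries succeeds on the random loss $f$ with probability less than $2/3$. If it returns a vector, replace the vector by the mask of its nine largest spare coordinates. By Lemma 2, success in either task then requires a mask of size at most $d/2$ that contains $J$. Fix the method's random seed, and extend the method arbitrarily to all transcripts.

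Define an *ideal run* with a counter $i$, initially zero. On a query $x$, increase $i$ as long as $i<n$ and $x$ opens level $i$. If $i=n$, abort. Otherwise answer with the value and gradient of $\mathcal S_\delta F_{\le i}$. In the fresh layout, call the answered query *exposing* if (6) fails at $W=p_i(x)$.

For an answered query that is not exposing, Lemma 1 gives $F=F_{\le i}$ at $p_i(x)$. Since $F\ge F_{\le i}$ everywhere, $p_i(x)$ is also the proximal point for $F$. The ideal answer then equals the true one. So the real run can succeed only if one of the following three events occurs in the ideal run.

*The run aborts.* Let $T_0=\lfloor m/10^6\rfloor\ge m/(2\cdot10^6)$. Call a level *fast* if it is reached and is opened by one of the first $T_0$ queries tested against it. The history up to reaching level $i$ depends only on the earlier levels. By Lemma 3, each level is fast with probability at most $0.0144$. A level that is opened but is not fast has answered at least $T_0$ queries. Since $T\le nT_0/2$, an abort requires at least $n/2$ fast levels. By Markov's inequality, this has probability less than $0.03$.

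*Some query is exposing.* Whether a given query is answered at level $i$, and the corresponding vector $u$, depend only on $(I_k,b^k)_{k\le i}$. At most $4\Lambda^2$ coordinates satisfy $2\Lambda|u_j|>\sqrt r\|u\|$. Each of them lies in a later block with probability at most $1/D$. The total probability is at most $4\Lambda^2T/D\le0.05$.

*The run returns a mask of size at most $d/2$ containing $J$.* The ideal run is independent of $J$. This event has probability at most $(d/2)/(0.9d)=5/9$.

The three bounds sum to less than $0.64$. Averaging over the seed, we obtain a fixed loss on which the randomized method succeeds with probability less than $2/3$.

### A.5 Choice of Parameters

Take $Q_0=2401\cdot10^{18}$ and put $P=Q/2401$. Let $n$ be the largest integer with $\varepsilon\le\tau^{2(n-1)}/16$. Then $\ell/21\le n\le\ell$. The condition $\varepsilon\ge16^{-s}$ gives $n-1\le(s-1)/4$, so $1\le n\le s-1$.

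Suppose $m^3/r\le P$. Then $1+1/\delta\le Q$, and $m^2\le P$. The pools occupy

$$nDm=7.2\cdot10^6\,n^2m^4\le1.3s^2Q^2\le d/10$$

coordinates, so both layouts leave enough spare coordinates.

For the fresh layout, choose

$$r=\min\big\{\lfloor(s-1)/n\rfloor,\lfloor\sqrt P\rfloor\big\},\qquad m=\lfloor(rP)^{1/3}\rfloor .$$

Then $1\le r\le m$, $m\ge10^6$, $m^3/r\le P$ and $nr+1\le s$. Hence $f\in\mathcal F_d(s,Q)$, and Section A.4 gives the lower bound

$$\Omega\big(\min\{\ell\sqrt Q,\,(sQ\ell^2)^{1/3}\}\big).\tag{10}$$

If $s>10^6$, use the shared layout with $r=m=\min\{s-1,\lfloor\sqrt P\rfloor\}$. Again $f\in\mathcal F_d(s,Q)$ and $m\ge10^6$, which gives

$$\Omega\big(\min\{\ell\sqrt Q,\,s\ell\}\big).\tag{11}$$

If $s\le10^6$, then $s\ell\le4s^2$ is bounded by an absolute constant, and (11) follows from (10). The sum of the two minima is at least $T_*$. This proves Theorem 1. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

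We use the notation of Section 6. Throughout phase $i$ we have $f(W)\le\Delta_i$, and hence $\|W-W^*\|\le R_i$. By smoothness, a descent step lowers $f(W)$ by at least $\Delta_i/(4N)$. Each phase therefore has at most $2N$ descent steps. It remains to count the cuts.

### B.1 Every Cut Is Deep

**Lemma 4.** At a cut in phase $i$, $\langle g,U-W^*\rangle>\gamma_i\|g\|$. In particular $g\ne0$.

*Proof.* Evaluate the tangent inequality of $f$ at $x$ at the points $W$ and $W^*$, and average with weights $1-1/N$ and $1/N$. Since $f(W^*)=0$, this gives

$$\langle\nabla f(x),U-W^*\rangle\ge N\big(f(x)-f(W)\big)+f(W).$$

The descent test failed and $f(W)>\Delta_i/2$. So the right side is strictly greater than

$$\frac{N\|g\|^2}{2Q}+\frac{\Delta_i}4=\frac{N\|g\|^2}{2Q}+\frac{R_i^2}8\ge2\gamma_i\|g\| .$$

Since $W$ is supported in $M$, we have $\|W^*_{M^c}\|_1\le\sqrt sR_i$. Outside $M$, the entries of $\nabla f(x)$ are at most $\|g\|/\sqrt K$ in absolute value, and $U$ vanishes. Thus

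$$|\langle\nabla f(x)-g,U-W^*\rangle|\le\|g\|R_i\sqrt{s/K}\le\gamma_i\|g\| .$$

Subtracting proves the claim. ∎

Under the perceptron rule, each cut lowers $\|U-W^*\|^2$ by at least $\gamma_i^2$. A phase then has at most $R_i^2/\gamma_i^2=16Q/N\le16N$ cuts. The next two lemmas treat the Laplace rule.

### B.2 Sharing the Sparsity Budget

**Lemma 5.** Let $\beta_i=\|W^*_{A_i^c}\|_1$. Then $|A_i|\le2s$, and the sum over all phases that have begun satisfies

$$\sum_i\beta_i/R_i\le9\sqrt{sn}.$$

*Proof.* Let $W$ be the weights at the start of phase $i$. At most $R_i^2/\theta_i^2=s/n$ coordinates outside $\operatorname{supp}W^*$ have $|W_j|>\theta_i$. Summing over the phases gives $|A_i|\le2s$.

Suppose $j\notin A_i$ and $|W_j^*|>2\theta_i$. Then $|W_j^*-W_j|\ge|W_j^*|/2$, so $|W_j^*|\le2|W_j^*-W_j|^2/\theta_i$. These coordinates contribute at most $2R_i/\theta_i=2\sqrt{s/n}$ to $\beta_i/R_i$. Over all phases they contribute at most $2\sqrt{sn}$.

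For each fixed $j\in\operatorname{supp}W^*$, the geometric decay of $\theta_i$ gives

$$\sum_{i:\,|W_j^*|\le2\theta_i}\frac{|W_j^*|}{R_i}\le\sqrt{\frac ns}\cdot\frac2{1-2^{-1/2}}<7\sqrt{\frac ns}.$$

Summing over at most $s$ indices bounds the remaining contribution by $7\sqrt{sn}$. ∎

### B.3 Counting the Cuts

We use Grünbaum's inequality for log-concave densities [19]: *under a log-concave probability density on Euclidean space, every closed halfspace containing the mean has probability at least $1/e$.*

**Lemma 6.** The Laplace rule makes at most $1240nN$ cuts in total.

*Proof.* Consider any finite initial part of the run, and let $B$ be its number of cuts. We bound $\ln\int e^{-\Psi}d\pi$ from both sides.

Before each cut, the measure proportional to $e^{-\Psi}\pi$ is log-concave. The function $\psi$ in (3) is nonnegative, and it is at least 1 on a halfspace containing the mean. So the cut multiplies $\int e^{-\Psi}d\pi$ by at most $1-e^{-1}+e^{-2}<e^{-1/4}$. Hence

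$$\ln\int e^{-\Psi}d\pi\le-B/4.\tag{12}$$

Let $A$ be the latest of the sets $A_i$, and put $\sigma'=\min\{\sigma,\gamma_{n-1}/4\}$. Define a product measure $\pi'$ by changing $\pi$ in two ways:

- for $j\in A$, give $X_j$ the Laplace law with center $W_j^*$ and scale $\sigma'$;
- for each phase $i$ that has begun, translate $Y^i$ by $W^*_{A_i^c}$.

Under $\pi'$, the vector $\Pi_i\omega$ has mean $W^*$ and independent coordinates of variance at most $\gamma_i^2/8$. For a cut in phase $i$, put $\zeta=\langle g,\Pi_i\omega-W^*\rangle/(\gamma_i\|g\|)$. Lemma 4 gives $\psi\le(2\zeta-1)_+\le\zeta^2$, so $\mathbb E_{\pi'}\psi\le1/8$. By Jensen's inequality,

$$\ln\int e^{-\Psi}d\pi\ge-B/8-\mathrm{KL}(\pi'\|\pi),\tag{13}$$

where KL denotes relative entropy. Together, (12) and (13) give $B\le8\,\mathrm{KL}(\pi'\|\pi)$.

Let $\xi$ be Laplace with center $w$ and scale $t'\le t$. Its relative entropy with respect to the centered Laplace law of scale $t$ is

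$$\ln(t/t')-1+\mathbb E|\xi|/t\le\ln(t/t')+|w|/t .$$

Summing over the coordinates that were changed,

$$\mathrm{KL}(\pi'\|\pi)\le2s\ln\frac\sigma{\sigma'}+\frac{\|W^*\|_1}\sigma+\sum_i\frac{4\beta_i}{\gamma_i}.\tag{14}$$

The choice of $N$ gives $s\le N$ and $sQ\le nN^3$. For the first term of (14),

$$\frac{4\sigma}{\gamma_{n-1}}=16\cdot2^{(n-1)/2}\sqrt{\frac Q{sN}}\le16\cdot2^{n/2}\sqrt n\,\frac Ns ,$$

so $\ln(\sigma/\sigma')\le4n+N/s$. The second term is at most $s$, since $\|W^*\|_1\le\sqrt sR_0$. By Lemma 5, the third is at most $144\sqrt{nsQ/N}\le144nN$. The total is at most $8sn+2N+s+144nN\le155nN$, and so $B\le1240nN$. ∎

### B.4 Completing the Proofs

*Proof of Theorem 2.* Under either rule, the method stops after $O(nN)$ steps with $f(W)\le2^{-n}f(0)\le\varepsilon f(0)$. Each step uses at most two queries. This gives $O(\ell\sqrt Q)$ queries for the perceptron rule and $O(s\ell+(sQ\ell^2)^{1/3})$ for the Laplace rule. Choose the rule with the smaller bound. Each step adds at most $K$ coordinates to the mask, so

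$$|\operatorname{supp}W|\le|M|=O(nNK)=O\big(n(sQ+N)\big)=O(sQ\ell).\qquad∎$$

*Proof of Corollary 1.* Theorem 1 gives all three lower bounds. Theorem 2 gives the upper bound in (a). It also gives (b), because the support has size $O(s^2Q)$, which is at most $d/2$ for $Q\ge Q_0$.

For (c), run the method with accuracy $\varepsilon/(4Q)\ge\varepsilon^3$. This takes $O(T_*)$ queries. Let $\widehat W$ keep the $s$ entries of its output $W$ that are largest in absolute value. Then $\|\widehat W-W\|\le\|W^*-W\|$, and

$$f(\widehat W)\le\tfrac Q2\|\widehat W-W^*\|^2\le2Q\|W-W^*\|^2\le4Qf(W)\le\varepsilon f(0).\qquad∎$$

## Appendix C: Proof of Proposition 1

Let $\delta=1/(Q-1)\le1/10$, and define

$$F_0(W)=\tfrac12\|W-3e_1\|^2-\tfrac52,\qquad F_1(W)=\tfrac12\|W-e_1-e_2\|^2,\qquad f=\mathcal S_\delta\max\{F_0,F_1\}.$$

Both pieces vanish at $W^*=e_1+e_2$, and $F_1\ge0$. Hence $f\in\mathcal F_d(2,Q)$, and $f(0)\le2(1+\delta)\le2.2$. If the second entry of $W$ is zero, then $f(W)\ge1/2>f(0)/5$. So every $\frac15$-ticket contains coordinate 2.

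For $|t|\le1/4$, the proximal point of $F_0$ at $te_1$ is $t'e_1$, where $t'=(t+3\delta)/(1+\delta)\le1/2$. At that point $F_0-F_1=1-2t'\ge0$, so it is also the proximal point of the maximum. Therefore $\nabla f(te_1)$ is a multiple of $e_1$ whenever $|t|\le1/4$.

Write $P_k=(W_k,\Gamma_k)$. Firm nonexpansiveness of the proximal map gives

$$\langle V_{k+1}-V_k,\Gamma_{k+1}-\Gamma_k\rangle\ge\|\Gamma_{k+1}-\Gamma_k\|^2/\kappa .$$

Consequently $\langle\nabla\bar f(P_k),P_{k+1}-P_k\rangle\le-\|P_{k+1}-P_k\|^2/(\kappa\alpha)$. Smoothness and the step-size condition now yield

$$\bar f(P_{k+1})\le\bar f(P_k)-\tfrac Q2\|P_{k+1}-P_k\|^2 .$$

Sum this inequality, and use $\bar f\ge0$ and the Cauchy–Schwarz inequality. For $k\le Q/100$,

$$\|W_k\|^2\le2kf(0)/Q<1/16 .$$

By induction, $W_k$, $V_k$ and $\Gamma_k$ are multiples of $e_1$ for all these $k$. The mask therefore omits coordinate 2. ∎
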